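# Random Laplacian Features for Positive Definite Matrices in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Laplacian features map a curved space to Euclidean vectors whose inner products estimate an isometry-invariant kernel. They were introduced for hyperbolic space, and their formula extends to every noncompact symmetric space, including the cone $\mathrm{SPD}(d)$ of positive definite matrices. We show that on this cone they need $e^{\Omega(d)}$ samples even at condition number 4, however the samples are reweighted. We then remove this barrier. For every kernel that they represent, including the heat and Matérn kernels, we construct sub-Gaussian features that take $\mathrm{poly}(d)$ time and have bias $O(d^{-c})$ on the entire cone. The key step is a structure theorem with dimension-free constants: a spherical function can be compressed from complete flags to flags of length $2\sqrt d$, and it is small wherever the compression fails. In quasi-polynomial time, the method covers all noncompact symmetric spaces and, up to an error $4/d$, all continuous affine-invariant kernels on $\mathrm{SPD}(d)$.

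## 1 Introduction

Many kinds of data live on symmetric spaces. Hierarchies are embedded in hyperbolic space, and covariance matrices lie in $\mathrm{SPD}(d)$ with its affine-invariant metric. Yu & De Sa (2023) proposed a simple way to learn from such data: apply one random feature map that respects the isometries, then use any Euclidean model. Their map, HyLa, samples plane-wave eigenfunctions of the hyperbolic Laplacian. They remark that it extends to symmetric spaces, and they leave its estimation error open.

The estimation error decides whether this extension can be used. Random Fourier features (Rahimi & Recht, 2007) approximate a kernel on any $N$ points with $O(\varepsilon^{-2}\log N)$ coordinates, each computed in polynomial time. A curved plane wave, however, has an amplitude as well as a phase. Away from the origin almost all amplitudes are tiny, and the mean is carried by waves that are almost never sampled.

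In this paper we recover the Euclidean guarantee on $\mathrm{SPD}(d)$. The approach is to (1) let each input sample the waves that are large near it, (2) couple the samples of different inputs through shared randomness, and (3) compress the kernel beforehand, so that a lossy polynomial-time coupling is accurate enough. We call the result CoLa, for **Co**upled **La**placian features. We prove the following.

- In Section 4 we give features with bias $\varepsilon$ for every Laplacian kernel on every $n$-dimensional noncompact symmetric space, in time $n^{O(\sqrt{\log n/\varepsilon})}$.
- In Section 5 we prove the main result, Theorem 5.1. On $\mathrm{SPD}(d)$, polynomial time suffices for bias $O(d^{-c})$, uniformly over all Laplacian kernels and all pairs of matrices.
- Also in Section 5, we treat general affine-invariant kernels and prove an exponential lower bound for independently sampled plane waves.

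## 2 Related Work

**Features on curved spaces.** The closest work is Azangulov et al. (2024), who develop plane-wave features on noncompact symmetric spaces, including $\mathrm{SPD}(d)$. Their Theorem 8 shows that the variance is bounded on compact sets and unbounded on the whole space. Parashar et al. (2026) learn features on discretized manifolds, and handle noncompact ones on bounded regions. Delogne & Jacques (2026) treat Grassmannians, which are compact. Said et al. (2026) study universality of invariant kernels. We know of no earlier efficient feature map for our kernels on $\mathrm{SPD}(d)$ with an error bound independent of dimension and conditioning.

**Coupled sampling.** Our sampling tool combines known ideas: correlated sampling (Broder, 1997; Holenstein, 2009), the sine window of Kindler et al. (2008), coupled resampling (Jacob et al., 2016), and recursion over a binary tree (Lindsten et al., 2017; Ahle et al., 2020). We claim no priority for this tool, and prove the form that we need.

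**Spherical functions.** Voit (2012) approximates spherical functions near the identity, uniformly in the frequency. Blomer & Pohl (2016) and Matz & Templier (2015) prove uniform decay bounds. These results fix the group, whereas we need constants independent of $d$. Our compression keeps a few large frequencies and merges the rest into a Gaussian factor. This shape is suggested by the limits of flat orbital integrals found by Olshanski & Vershik (1996).

## 3 Background

Throughout, $C,c,d_0$ are positive absolute constants whose values may change. Unmarked norms are Euclidean or Frobenius norms, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

**Plane waves (symmetric spaces).** Let $G/K$ be a symmetric space of noncompact type and dimension $n$. We realize $G$ by matrices of size $\mathrm{poly}(n)$ so that the Iwasawa decomposition $G=KAN$ is a QR decomposition. The adjoint representation always allows this. Write $g\in Ke^{\mathcal H(g)}N$ with $\mathcal H(g)\in\mathfrak a$, and let $\rho$ be half the sum of the positive roots, with multiplicity. For $x=gK$ and $\omega\in K$, put $\langle\omega,x\rangle=-\mathcal H(g^{-1}\omega)$. The extension of HyLa is

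$$\sqrt2\,e^{\rho\langle\omega,x\rangle}\cos(\lambda\langle\omega,x\rangle+b),\tag{1}$$

with $\omega$ and $b$ uniform and $\lambda\in\mathfrak a^*$.

We also need smaller boundaries. Let $P$ be a standard parabolic subgroup, let $\rho_P$ be the half sum of the roots in its unipotent radical, and let $\lambda$ be orthogonal to the roots of its Levi factor. The *harmonic measure* $d\nu_x=e^{2\rho_P\langle\omega,x\rangle}d\omega$ is a probability measure on $G/P$, and

$$\varphi_{P,\lambda}(x,y)=\int_{G/P}e^{i\lambda(\langle\omega,x\rangle-\langle\omega,y\rangle)}\sqrt{d\nu_x\,d\nu_y}\tag{2}$$

is a $G$-invariant positive definite kernel. For minimal $P$ we write $\varphi_\lambda$.

A **Laplacian kernel** is a mixture $k=\mathrm{Re}\int\varphi_\lambda\,d\mu(\lambda)$, where $\mu$ is a probability measure. These are exactly the kernels that (1) estimates. They include the normalized heat and Matérn kernels, and all normalized continuous square-integrable invariant kernels (Azangulov et al., 2024).

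**Plane waves (SPD matrices).** For $X\in\mathrm{SPD}(d)$ and $O\in SO(d)$, let $\pi_j(X,O)$ be the ratio of the $j$th to the $(j-1)$st leading principal minor of $O^\top XO$. With $\rho_j=(d+1-2j)/4$ and $\lambda\in\mathbb R^d$,

$$\varphi_\lambda(X,Y)=\mathbb E_O\prod_{j=1}^d\pi_j(X,O)^{-\rho_j-i\lambda_j}\,\pi_j(Y,O)^{-\rho_j+i\lambda_j}.\tag{3}$$

This is symmetric in the coordinates of $\lambda$. The mean $\bar\lambda$ contributes only the factor $(\det Y/\det X)^{i\bar\lambda}$, which we reproduce exactly by adding $-\bar\lambda\log\det X$ to the phase of a feature. We therefore assume $\det X=\det Y=1$ and $\sum_j\lambda_j=0$. This is the case $G=SL_d(\mathbb R)$, with $X=(gg^\top)^{-1}$. The distance is $r(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|$.

**Features and their cost.** An **$\varepsilon$-feature** for $k$ is a random real function $f$ such that, for all $x,y$ and $t>0$,

$$|\mathbb E f(x)f(y)-k(x,y)|\le\varepsilon,\qquad \Pr(|f(x)|>t)\le2e^{-t^2/4}.$$

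Stacking $O(\varepsilon^{-2}\log(N/\delta))$ independent copies approximates $k$ within $2\varepsilon$ on any $N$ points, with probability $1-\delta$ (Appendix D).

Time means the expected number of real operations needed to evaluate $f$ at one point, including elementary functions and rounding. Constants depending only on the space and the accuracy are precomputed. As with HyLa, each feature receives one sample from $\mu$. Its other randomness is a table of independent variables, each drawn when first read and then stored. Thus $f$ does not depend on the data.

## 4 CoLa: Euclidean Features from Symmetric Spaces

Equation (2) is an inner product of square roots of probability densities, with phases. We replace each density by a short weighted list of samples, arranging that nearby inputs share most of their lists.

Call a family of densities $p_x$ on $\mathbb R^n$ *sequential* if, given $z_1,\dots,z_{j-1}$, the coordinate $z_j$ is a shifted and scaled copy of a fixed variable $\zeta_j$. Each $\zeta_j$ must be standard Gaussian, or Student with at least one degree of freedom. The shift and scale must be computable from $x$ and the earlier coordinates in $\mathrm{poly}(n)$ time.

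**Lemma 4.1.** *Let $p_x$ be sequential on $\mathbb R^n$, and let $\theta_x(z)$ be real phases computable in $\mathrm{poly}(n)$ time. Put*

$$\kappa(x,y)=\int e^{i(\theta_x-\theta_y)}\sqrt{p_xp_y},\qquad\eta(x,y)=1-\int\sqrt{p_xp_y}.$$

*Let $\ell\ge2$, $\delta\in(0,1)$, $L=\lceil\log_2n\rceil+1$ and $\Gamma=(1+4\pi^2/\ell^2)^L$. There is a random map $\Psi$ into finitely supported complex vectors of norm at most one, computable in time $e^{C\ell L}\delta^{-C}$, such that*

$$|\mathbb E\langle\Psi(x),\Psi(y)\rangle-\kappa(x,y)|\le(\Gamma-1)\,\eta(x,y)+\delta.$$

*If $\theta=0$, then also $0\le\mathbb E\langle\Psi(x),\Psi(y)\rangle\le\kappa(x,y)+\delta$.*

Given such a map, attach an independent uniform $b_\iota\in[0,2\pi]$ to each coordinate $\iota$ and set

$$\mathrm{CoLa}(x)=\sqrt2\,\mathrm{Re}\sum_\iota\Psi(x)_\iota\,e^{ib_\iota}.\tag{4}$$

Its covariance is $\mathrm{Re}\,\mathbb E\langle\Psi(x),\Psi(y)\rangle$, and Hoeffding's inequality gives the required tail bound. The link to geometry is a probabilistic reading of the factorization of Gindikin & Karpelevich (1962).

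**Lemma 4.2.** *For every $G$ and $P$, there are coordinates on a full-measure subset of $G/P$, independent of $x$, in which the harmonic measures $\nu_x$ are sequential. The phases in (2) are computable in polynomial time.*

**Theorem 4.3.** *Let $0<\varepsilon<1$. Every Laplacian kernel on every $n$-dimensional symmetric space of noncompact type has an $\varepsilon$-feature computable in time $\exp(C\varepsilon^{-1/2}\log^{3/2}n)$.*

## 5 CoLa for Positive Definite Matrices

**Theorem 5.1 (Main theorem).** *For every $d\ge2$, every Laplacian kernel on $\mathrm{SPD}(d)$ has a $Cd^{-c}$-feature computable in time $d^{C}$. For every $\varepsilon\in(0,1/2)$, it has an $\varepsilon$-feature computable in time*

$$d^{C}+\exp\!\big(C\varepsilon^{-1/2}\log^{3/2}(1/\varepsilon)\big).$$

The constants do not depend on the kernel, its length scale, or the condition numbers of the inputs.

Lemma 4.1 alone does not give this. It runs in polynomial time when $\ell$ is constant, and then $\Gamma$ is a positive power of $d$. For complete flags, $\eta$ can be of constant order while the kernel is still large, so the error bound says nothing. We need a representation of nearly the same kernel with polynomially smaller $\eta$.

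**Compressing the flag.** For $j<d$ let $n_j=d+1-j$. With $\pi_j=\pi_j(Y,O)$, let

$$t_j=\log\pi_j-\frac1{n_j}\sum_{l\ge j}\log\pi_l.$$

For $q<d$ and $a\in\mathbb R^q$, define an invariant kernel by

$$\Phi_a(I,Y)=\mathbb E_O\prod_{j\le q}e^{z_jt_j},\qquad z_j=-\frac{n_j}4+ia_j.\tag{5}$$

This is the kernel (2) on partial flags $V_1\subset\dots\subset V_q$ with $\dim V_j=j$. Indeed, as linear forms in $(\log\pi_j)_j$, we have $\sum_{j\le q}n_jt_j/4=\rho_P$, and $\sum_j a_jt_j$ has equal coefficients beyond position $q$.

Order $\lambda$ so that $|\lambda_1|\ge\dots\ge|\lambda_d|$, and put

$$a_j=\lambda_j-\frac1{d-j}\sum_{l>j}\lambda_l\quad(j<d),\qquad\Lambda^2=\frac1{d^2}\sum_{j<d}\Big(a_j^2+\frac{n_j^2}{16}\Big).$$

The forms $t_j$ are orthogonal, with squared norms $1-1/n_j$, and $\sum_j\lambda_j\log\pi_j=\sum_ja_jt_j$. Hence $\varphi_\lambda=\Phi_a$ and

$$\frac d{48}+\frac{\|\lambda\|^2}{d^2}\le\Lambda^2\le\frac d{16}+\frac{2\|\lambda\|^2}{d^2}.\tag{6}$$

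Let $m=\lfloor\sqrt d\rfloor$. The *compressed frequency* $a'\in\mathbb R^{2m}$ is

$$a'=(a_1,\dots,a_m,\bar a,\dots,\bar a),\qquad m\bar a^2=\sum_{m<j<d}a_j^2+\sum_{2m<j<d}\frac{n_j^2}{16}.\tag{7}$$

The last sum replaces the discarded amplitudes by extra oscillation.

**Theorem 5.2 (Compression).** *For $d\ge d_0$ and all $\lambda,X,Y$, with $\tau=\Lambda\,r(X,Y)$,*

$$|\varphi_\lambda(X,Y)-\Phi_{a'}(X,Y)|\le C(1+\tau)^3d^{-1/4}.$$

**Theorem 5.3 (Decay).** *In the same setting, $|\varphi_\lambda(X,Y)|\le C(\tau^{-c}+d^{-c})$.*

**Separating distant inputs.** For the short flags, $\eta=O(\tau^2/\sqrt d)$, which is the gain we wanted. For large $\tau$, Theorem 5.3 says that it suffices to make the features nearly uncorrelated. We do this with a second sequential family, the *gate*, on $\mathbb R^{d+1}$:

$$u\sim\mathcal N(0,X^{-1}),\qquad s\mid u\sim\mathcal N(u^\top Xu,\sigma^2).\tag{8}$$

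> **Algorithm 1: one CoLa feature on $\mathrm{SPD}(d)$**
>
> **Fix once:** $\lambda\sim\mu$ and the random table. Compute $\Lambda$ and $a'$. Set $T=d^{1/52}$, $\sigma=T^3/\Lambda$, $\ell=80$ and $\delta=1/T$.
>
> **Input:** a matrix $X$.
>
> 1. Compute $\Psi_1(X)$ by Lemma 4.1 for the partial-flag kernel $\Phi_{a'}$.
> 2. With independent randomness, compute $\Psi_2(X)$ by Lemma 4.1 for the gate, with zero phases.
> 3. **Return** (4) for $\Psi=\Psi_1\otimes\Psi_2$.

**Other invariant kernels.** Some affine-invariant kernels, such as the Stein kernels with small exponent (Sra, 2016), are not Laplacian. Vogan's classification lets us reach these too, in quasi-polynomial time.

**Theorem 5.4.** *Let $k$ be a real, continuous, positive definite, affine-invariant kernel on $\mathrm{SPD}(d)$ with $k(I,I)=1$, and let $0<\varepsilon<1$. Given a sample from its spectral measure, $k$ has an $(\varepsilon+4/d)$-feature computable in time $\exp(C\varepsilon^{-1/2}\log^{3/2}d)$.*

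**Comparison with plane waves.** One might try to repair (1) by importance sampling. That is, draw $\omega$ from a positive density $q_\lambda$ and divide (1) by $\sqrt{q_\lambda(\omega)}$. Let $\hat k$ be the kernel estimate from $D$ independent features of this kind.

**Theorem 5.5.** *Let $d\ge d_0$. For all $\mu$ and $q_\lambda$, every determinant-one matrix in $\mathrm{SPD}(d)$ has an orthogonal conjugate $X$ such that*

$$\Pr\big(\hat k(X,X)\ge\tfrac12\big)\le6\sqrt D\,e^{-\sqrt d\,r(I,X)/10}.$$

The true value is $k(X,X)=1$. If $X$ has $\lfloor d/2\rfloor$ eigenvalues equal to $2$ and as many equal to $1/2$, constant accuracy therefore requires $D=e^{\Omega(d)}$.

## 6 Conclusion

Every Laplacian kernel on $\mathrm{SPD}(d)$ has polynomial-time random features with a Euclidean sample size, although independent plane waves need exponentially many samples. The result is theoretical. The features are biased, the exponent in the running time is large, and $c$ is small. We leave open (1) a running time polynomial in both $d$ and $1/\varepsilon$, and (2) polynomial time in Theorems 4.3 and 5.4.

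## Appendix A: Theorems

We use the following published results.

**Theorem A.1** (Helgason, 1984, Ch. IV). *The spherical function $\psi_\xi(g)=\int_Ke^{-(\rho+\xi)\mathcal H(g^{-1}\omega)}d\omega$ is entire and Weyl-invariant in $\xi\in\mathfrak a^*_{\mathbb C}$. It satisfies*

$$\psi_\xi(g^{-1})=\psi_{-\xi}(g),\qquad\int_K\psi_\xi(g\omega g')\,d\omega=\psi_\xi(g)\psi_\xi(g').$$

*If $\mathrm{Re}\,\xi$ lies in the convex hull of the Weyl orbit of $\rho$, then $|\psi_\xi|\le1$.*

For a simple root $\alpha$, let $N_\alpha=\exp(\mathfrak g_\alpha\oplus\mathfrak g_{2\alpha})$, with root multiplicities $m_\alpha$ and $m_{2\alpha}$. Let $s_\alpha\in K$ represent the reflection in $\alpha$.

**Theorem A.2** (Helgason, 1978, Ch. IX, §3; Knapp, 1986, Chs. V and VII). *Let $w=s_{\alpha_1}\cdots s_{\alpha_p}$ be a reduced word for the Weyl element whose inversions are the roots in the unipotent radical of $P$. The products $\gamma=u_1s_{\alpha_1}\cdots u_ps_{\alpha_p}$, with $u_j\in N_{\alpha_j}$, parametrize a full-measure subset of $G/P$. In these coordinates, $\nu_{gK}$ has density proportional to $e^{-2\rho_P\mathcal H(g^{-1}\gamma)}$ with respect to product Haar measure. Moreover, for $V\in\mathfrak g_\alpha$ and $Z\in\mathfrak g_{2\alpha}$, with suitably scaled norms,*

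$$\mathcal H(e^{V+Z}s_\alpha)=\tfrac14\log\big((1+\|V\|^2)^2+\|Z\|^2\big)\,\alpha^\vee.$$

For $GL_d(\mathbb R)$, the next theorem uses the usual coordinates, in which $\rho=\varrho_d:=(\frac{d-1}2,\dots,-\frac{d-1}2)$.

**Theorem A.3** (Bochner–Godement; Vogan, 1986). *Every normalized continuous positive definite affine-invariant kernel on $\mathrm{SPD}(d)$ is a probability mixture of positive definite spherical functions. Each of these has a parameter that is a concatenation of blocks $\varrho_{d_j}+(\beta_j+i\lambda_j)\mathbf 1$, with real $\lambda_j$ and real $|\beta_j|<1/2$. The blocks with $\beta_j\ne0$ come in pairs of equal size and opposite $\beta_j$.*

**Theorem A.4.**

1. (Carbery & Wright, 2001.) *A nonzero polynomial $Q$ of degree $q$ in independent Gaussians satisfies $\Pr(|Q|\le\delta\|Q\|_2)\le Cq\delta^{1/q}$.*
2. (Poincaré inequality; see Meckes, 2019.) *On $SO(d)$ with $d\ge3$ and the Frobenius metric, $\mathrm{Var}f\le(C/d)\,\mathbb E\|\nabla f\|^2$.*
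3. (Prékopa, 1973.) *Marginals of log-concave functions are log-concave.*

## Appendix B: Proofs for Section 4

**Lemma B.1 (Smooth resampling).** *Let $\chi(s)=\sqrt{2/\ell}\,\sin(\pi s/\ell)\mathbf 1_{[0,\ell]}(s)$ and $\vartheta=4\pi^2/\ell^2$. Put $F(u,w)=(w/u)\chi(\log(u/w))^2$ for $u,w>0$, and $F(u,0)=0$. Then $0\le F\le1$, $F$ vanishes unless $w\le u\le e^\ell w$, and $\int_0^\infty F(u,w)\,du=w$. Moreover,*

$$0\le\sqrt{ww'}-\int_0^\infty\sqrt{F(u,w)F(u,w')}\,du\le\frac\vartheta2\big(\sqrt w-\sqrt{w'}\big)^2.$$

*Proof.* The first claims follow from $\ell\ge2$ and $\int\chi^2=1$. The display is trivial if $ww'=0$. Otherwise let $t=\log(w/w')$. The middle expression equals

$$\tfrac12\sqrt{ww'}\int(\chi(s)-\chi(s+t))^2ds\le\tfrac12\sqrt{ww'}\,\pi^2t^2/\ell^2.$$

Finally, $(\sqrt w-\sqrt{w'})^2=4\sqrt{ww'}\sinh^2(t/4)\ge\sqrt{ww'}\,t^2/4$. ∎

**Proof of Lemma 4.1.**

*Truncation.* Condition each $\zeta_j$ on the interval where its density is at least a small number $\upsilon$. Since $\Pr(|\zeta_j|>t)\le C/t$, this removes mass at most $C\sqrt\upsilon$. It moves $\sqrt{p_x}$ by at most $C(n\sqrt\upsilon)^{1/2}$ in $L^2$. Choose $\upsilon=c(\delta/\Gamma)^4n^{-2}$, so that $\kappa$ and $\eta$ change by at most $\delta/(4\Gamma)$. We work with the truncated family. Each conditional density now lives on a known interval $J$, where it lies between $\upsilon/|J|$ and $1/(\upsilon|J|)$.

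*Construction.* Fix a block of consecutive coordinates and the values of all earlier coordinates. A *cloud* for this block is a countable random set of labelled particles $\iota$ with positions $z_\iota$, generated without reference to $x$. Each input $x$ assigns it weights $w_x(\iota)$.

- For one coordinate with conditional density $p_x$, take a unit Poisson process of points $(z,u)\in\mathbb R\times(0,\infty)$. The weight is $F(u,p_x(z))$.
- For a longer block, build a cloud for its first half. For every particle $\iota$, build an independent cloud for the second half, conditioned on $z_\iota$. Give each resulting pair the product $w$ of its two weights. Then *resample*: attach to each pair an independent unit Poisson process on $(0,\infty)$, and replace the pair by one copy for each point $u$, with weight $F(u,w)$.

Let $p_x$ and $\eta$ now refer to the block. We claim that a cloud built with at most $h$ levels satisfies:

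(a) $\mathbb E\sum_\iota w_x(\iota)\delta_{z_\iota}=p_x$, as measures.

(b) The measure $\mathsf o=\mathbb E\sum_\iota\sqrt{w_x(\iota)w_y(\iota)}\,\delta_{z_\iota}$ is at most $\sqrt{p_xp_y}$, and its mass satisfies $1-|\mathsf o|\le(1+\vartheta)^h\eta$.

(c) $\mathbb E(\sum_\iota w_x(\iota))^2\le2^h$.

For $h=1$, these follow from Lemma B.1 and the mean and variance formulas for Poisson sums. Pairing and resampling both preserve (a).

For (b), use subscripts for the two halves. Before resampling, $\mathsf o(dz,dz')=\mathsf o_1(dz)\,\mathsf o_2(z;dz')\le\sqrt{p_xp_y}$. By induction,

$$\begin{aligned}1-|\mathsf o|&=1-|\mathsf o_1|+\int(1-|\mathsf o_2(z)|)\,\mathsf o_1(dz)\\&\le(1+\vartheta)^{h-1}\Big(\eta_1+\int\eta_2(z)\sqrt{p_{x,1}p_{y,1}}\,dz\Big)=(1+\vartheta)^{h-1}\eta.\end{aligned}$$

By (a), $1-|\mathsf o|=\frac12\mathbb E\sum(\sqrt{w_x}-\sqrt{w_y})^2$. Lemma B.1 therefore shows that resampling decreases $\mathsf o$ and multiplies $1-|\mathsf o|$ by at most $1+\vartheta$.

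For (c), weights are at most one, so $\mathbb E\sum w_x^2\le1$. Conditioning on the first cloud bounds the second moment before resampling by $2^{h-1}+(2^{h-1}-1)$. Resampling adds at most one. This proves the claim.

*The map.* Take the union of $R=\lceil16\cdot2^L/\delta^2\rceil$ independent clouds for all $n$ coordinates, and divide the weights by $R$. The total weight $W_x$ has mean one and standard deviation at most $\delta/4$. Put

$$\Psi(x)_\iota=\sqrt{w_x(\iota)/W_x}\;e^{i\theta_x(z_\iota)},$$

with $\Psi(x)=0$ if $W_x=0$. Without the normalization, the expected inner product would be $\int e^{i(\theta_x-\theta_y)}d\mathsf o$. By (b), this differs from $\kappa$ by at most $(1-\eta)-|\mathsf o|\le(\Gamma-1)\eta$, and it is at most $\kappa$ when $\theta=0$. Normalization changes it by at most $\mathbb E|\sqrt{W_xW_y}-1|\le\delta/2$. Undoing the truncation costs at most $\delta/4$.

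*Time.* Only particles with $w_x>0$ need to be processed. For one coordinate, generate the Poisson process separately in the unit-area cells $[k2^{-j},(k+1)2^{-j})\times[2^j,2^{j+1})$, for $j,k\in\mathbb Z$. All relevant points lie in $J\times[\upsilon/|J|,\,e^\ell/(\upsilon|J|)]$, which meets $O(e^\ell/\upsilon)$ cells.

By (a) and the support of $F$, every cloud has on average at most $e^\ell$ particles of positive weight. The cost at level $h$ is therefore at most $1+e^\ell$ times the cost at level $h-1$, plus $e^{2\ell}\mathrm{poly}(n)$. This gives the stated bound. ∎

**Proof of Lemma 4.2.** Put $f_\xi(g)=e^{-(\xi+\rho)\mathcal H(g)}$. Fix a simple root $\alpha$ and let $s=s_\alpha$. Write $h\in G$ as $h=\omega au'u''$, where $\omega\in K$, $a\in A$, $u'\in N_\alpha$, and $u''$ lies in the subgroup of $N$ belonging to the other positive roots. That subgroup is normalized by $N_\alpha$ and by $s$. Hence, for $u\in N_\alpha$,

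$$f_\xi(hus)=a^{-s(\xi+\rho)}f_\xi(au'ua^{-1}s).\tag{9}$$

Let $q=\langle\xi,\alpha^\vee\rangle$ and suppose $q\ge1$. Since $\langle\rho,\alpha^\vee\rangle=m_\alpha+2m_{2\alpha}$, Theorem A.2 gives

$$f_\xi(e^{V+Z}s)=\big((1+\|V\|^2)^2+\|Z\|^2\big)^{-(q+m_\alpha+2m_{2\alpha})/4}.$$

Under the density proportional to this function, $V$ is a scaled multivariate Student vector with $q$ degrees of freedom. Given $V$, so is $Z$, with $(q+m_\alpha)/2$ degrees of freedom. Successive conditionals of a Student vector are again Student, with at least as many degrees of freedom. Thus $(V,Z)$ is sequential.

The map $u\mapsto au'ua^{-1}$ is affine and triangular in $(V,Z)$. So the density proportional to (9) is sequential too, and one Iwasawa decomposition computes its parameters. The Jacobian of this map is $a^{\rho-s\rho}$, whence

$$\int_{N_\alpha}f_\xi(hus)\,du=\mathrm{const}\cdot f_{s\xi}(h).\tag{10}$$

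By Theorem A.2, the density of $\nu_{gK}$ is proportional to $f_{\xi_p}(g^{-1}\gamma)$. Here $\xi_p=2\rho_P-\rho=w_L\rho$, where $w_L$ is the longest Weyl element of the Levi factor. Integrate out $u_p,u_{p-1},\dots$ using (10). The conditional density of $u_j$ is then proportional to (9), with

$$h=g^{-1}u_1s_{\alpha_1}\cdots u_{j-1}s_{\alpha_{j-1}},\qquad\xi=s_{\alpha_{j+1}}\cdots s_{\alpha_p}w_L\rho.$$

It remains to check $q\ge1$ at each step. We have $q=\langle\rho,(w_L\beta)^\vee\rangle$, where $\beta=s_{\alpha_p}\cdots s_{\alpha_{j+1}}\alpha_j$ is an inversion of $w$. Thus $\beta$ and $w_L\beta$ are indivisible roots in the unipotent radical. The coroot of $w_L\beta$ is a nonempty sum of simple coroots, and each pairs with $\rho$ to at least one.

For the phases, take $\theta_x=-\lambda\mathcal H(g^{-1}\gamma)$. This differs from $\lambda\langle\omega,x\rangle$ by a term independent of $x$. ∎

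**Proof of Theorem 4.3.** Draw $\lambda\sim\mu$. Apply Lemmas 4.2 and 4.1 to (2) with $\ell=4\pi\sqrt{L/\varepsilon}$ and $\delta=\varepsilon/2$, and use (4). Then $\Gamma-1\le e^{\varepsilon/4}-1\le\varepsilon/2$. The same proof applies to mixtures of the kernels $\varphi_{P,\lambda}$ over both $P$ and $\lambda$. ∎

## Appendix C: Proofs for Section 5

Until the proof of Theorem 5.4, assume $d\ge d_0$. By invariance, take $X=I$ and $Y=e^S$, with $\mathrm{tr}\,S=0$ and $r=\|S\|$.

Let $Y_1=O^\top YO$, and let $Y_{j+1}$ be the Schur complement of the first diagonal entry of $Y_j$. Then $Y_j$ has size $n_j$ and $\pi_j=(Y_j)_{11}$. Write

$$Y_j/(\det Y_j)^{1/n_j}=e^{S_j},\qquad r_j=\|S_j\|,\qquad\text{so that}\quad t_j=\log(e^{S_j})_{11}.$$

Let $\mathcal F_j$ be generated by the first $j$ columns of $O$. Then $t_j$ is $\mathcal F_j$-measurable. Given $\mathcal F_{j-1}$, the matrix $S_j$ is a uniform rotation of a fixed matrix.

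Write $A^\circ$ for the traceless part of a symmetric matrix $A$. For a uniform orthonormal pair $v,v'\in\mathbb R^n$ and $p\ge1$, we use the standard moment bounds

$$\mathbb E(v^\top A^\circ v)^2=\frac{2\|A^\circ\|^2}{n(n+2)},\qquad\mathbb E(v^\top Av')^2=\frac{\|A^\circ\|^2}{(n-1)(n+2)},\tag{11}$$

$$\|v^\top A^\circ v\|_p+\|v^\top Av'\|_p\le Cp\,\|A^\circ\|/n.\tag{12}$$

These follow from the moments of Gaussian quadratic forms, by separating the radius and polarizing. A Gaussian integral in polar coordinates also gives

$$\mathbb E(v^\top Av)^{-n/2}=(\det A)^{-1/2}\qquad\text{for }A\succ0.\tag{13}$$

**Lemma C.1 (Schur complements).** *Let $r\le c$ and $\bar r_j=rn_j/d$. For $j<d$,*

$$r_j\le2r,\qquad\|r_j\|_6\le C\bar r_j,\qquad\|r_j^2-\bar r_j^2\|_2\le C\bar r_j^2\,(r+n_j^{-1/2}).$$

*Proof.* Write $e^{-S}=s(I+A)$, with $s$ a scalar and $\mathrm{tr}A=0$. Then $\|A+S\|\le Cr^2$. Let $U$ consist of the last $n=n_j$ columns of $O$, and put $B=U^\top AU$. Block inversion gives $Y_j^{-1}=s(I+B)$, so $S_j=-(\log(I+B))^\circ$. Since $\|B\|\le\|A\|$,

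$$\big|r_j-\|B^\circ\|\big|\le Cr\|B\|.\tag{14}$$

Applying (12) to the $n^2$ entries of $B$ shows that $\|B\|$ has $L^6$ norm at most $C\bar r_j$. This proves the first two claims.

Traceless symmetric matrices form an irreducible representation of $SO(d)$. The mean of $\|B^\circ\|^2/\|A\|^2$ is therefore a ratio of dimensions:

$$\mathbb E\|B^\circ\|^2=\|A\|^2\frac{(n-1)(n+2)}{(d-1)(d+2)}=\bar r_j^2\big(1+O(r+1/n)\big).$$

The gradient of $\|B^\circ\|^2$ in $O$ has norm at most $4\|AU\|\|B\|$. Applying (12) to $A^2$ gives $\mathbb E\|AU\|^4\le C(r^2n/d)^2$. By the Poincaré and Cauchy–Schwarz inequalities,

$$\mathrm{Var}\,\|B^\circ\|^2\le\frac Cd\cdot\frac{r^2n}d\cdot\bar r_j^2=\frac{C\bar r_j^4}n.$$

Together with (14), this proves the last claim. ∎

**Lemma C.2 (One step).** *Let $A$ be a traceless symmetric $n\times n$ matrix with $s=\|A\|\le c$. Let $t=\log v^\top e^Av$ and $z=-n/4+ia$, with $a$ real. Then*

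$$\mathbb Ee^{zt}=1-\frac{|z|^2s^2}{n(n+2)}+O\Big(\frac{|z|^3s^3}{n^3}\Big).$$

*Proof.* Put $u=v^\top(e^A-I)v$, so that $|u|\le2s$ and $|t-u|\le u^2$. The matrix $e^A-I-A$ has trace and norm at most $s^2$. By (12), $\|t\|_p\le Cps/n$ and $\|t-v^\top Av\|_2\le Cs^2/n$. For small $c$, it follows that

$$\mathbb Et^2=\frac{2s^2}{n(n+2)}+O(s^3/n^2),\qquad\mathbb E|t|^3e^{n|t|}\le C(s/n)^3.$$

We use $|e^w-1-w-w^2/2|\le|w|^3e^{|\mathrm{Re}\,w|}$ twice. First, (13) says $\mathbb Ee^{-nt/2}=1$, which yields $\mathbb Et=\frac n4\mathbb Et^2+O(s^3/n)$. Second, since $|z|\ge n/4$,

$$\mathbb Ee^{zt}=1+\tfrac12z(z+\tfrac n2)\,\mathbb Et^2+O(|z|^3s^3/n^3).$$

Finally, $z(z+n/2)=-|z|^2$. ∎

To leading order, amplitude and frequency thus enter only through $|z|^2$. This is why (7) can trade one for the other.

**Lemma C.3 (Many steps).** *Let $r\le c$ and $a\in\mathbb R^q$. With $z_j$ as in (5), put $M_j=\prod_{l\le j}e^{z_lt_l}$ and $b_j=|z_j|^2r^2/d^2$. For $0\le m\le q$,*

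$$\Big|\mathbb EM_q-e^{-\sum_{m<j\le q}b_j}\,\mathbb EM_m\Big|\le C\sum_{m<j\le q}b_j\big(r+n_j^{-1/2}+\sqrt{b_j}\big).$$

*Proof.* Lemmas C.1 and C.2, together with $|e^{-b}-1+b|\le b^{3/2}$, give

$$\big\|\mathbb E[e^{z_jt_j}\mid\mathcal F_{j-1}]-e^{-b_j}\big\|_2\le Cb_j\big(r+n_j^{-1/2}+\sqrt{b_j}\big).$$

Repeated use of (13) gives $\|M_{j-1}\|_2=1$. By Cauchy–Schwarz, the same bound therefore holds for $|\mathbb EM_j-e^{-b_j}\mathbb EM_{j-1}|$. Iterate, using $e^{-b_j}\le1$. ∎

**Proof of Theorem 5.2.** Both kernels are bounded by one, so we may assume $\tau\le d^{1/12}$. By (6), $r\le7\tau/\sqrt d\le c$.

Apply Lemma C.3 to $a$ and to $a'$, with $m=\lfloor\sqrt d\rfloor$. The two values of $\mathbb EM_m$ coincide. By (7), so do the two sums $\sum_{j>m}b_j$, which are at most $\tau^2$.

For $j>m$, the ordering of $\lambda$ gives $a_j^2\le4\lambda_j^2\le4d^2\Lambda^2/m$. Also $\bar a^2\le d^2\Lambda^2/m$ and $n_j^2/16\le3d\Lambda^2$. Hence $b_j\le C\tau^2/m$ for $j>m$, in both sequences. Splitting the sum at $n_j=m$ gives $\sum_{j>m}b_jn_j^{-1/2}\le C\tau^2/\sqrt m$. Each of the two errors is therefore at most $C(\tau^2+\tau^3)/\sqrt m$. ∎

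For distant points we need a global argument. Let $\Xi_d(Y)=\varphi_0(I,Y)$, which is invariant under scaling of $Y$. By (3) and Cauchy–Schwarz, $|\varphi_\lambda(I,Y)|\le\Xi_d(Y)\le1$.

**Lemma C.4 (Log-concavity).** *The function $h\mapsto\Xi_d(e^{\mathrm{diag}\,h})$ is log-concave on $\mathbb R^d$. Consequently, $\Xi_d(e^{uS})\le\Xi_d(e^S)^u$ for $u\ge1$.*

*Proof.* We show that, for $\sum_jh_j=0$,

$$\Xi_d(e^{\mathrm{diag}\,h})=c_d\int_{s_1>\dots>s_{d-1}}\Xi_{d-1}(e^{\mathrm{diag}\,s})\prod_{l<l'}\sinh\frac{s_l-s_{l'}}2\,\prod_{j,l}\Big(\cosh\frac{h_j+s_l}2\Big)^{-1/2}ds.\tag{15}$$

This is a case of a known recursion; see Hallnäs & Ruijsenaars (2013), who credit this case to Gerasimov, Kharchev and Lebedev. We include a derivation. Given (15), the lemma follows by induction from $\Xi_1=1$ and Prékopa's theorem, since the integrand is jointly log-concave in $(h,s)$.

For $A\in\mathrm{SPD}(d-1)$, put $\Theta(A)=(\det A)^{-d/4}\,\Xi_{d-1}(A)$. Eliminating $\pi_d$ from (3) gives $\Xi_d(Y)=\mathbb E\,\Theta(V^\top YV)$, where $V$ is a uniform orthonormal $(d-1)$-frame. Let $M$ be a standard Gaussian $d\times(d-1)$ matrix, and let $d^*W$ be the invariant measure on $\mathrm{SPD}(d-1)$. The product formula of Theorem A.1 gives

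$$\mathbb E\,\Theta(M^\top YM)=c'\,\Xi_d(Y),\qquad\int e^{-\mathrm{tr}(AW)/2}\,\Theta(W^{-1})\,d^*W=c''\,\Theta(A).$$

For the first identity, use the polar decomposition of $M$. For the second, substitute $W\mapsto A^{-1/2}WA^{-1/2}$ and average over rotations of $W$.

By Bartlett's decomposition, $c'=\mathbb E\,\Theta(M^\top M)=\prod_{j<d}\mathbb E(\chi^2_{d+1-j})^{-(d-j)/2}<\infty$. The Wishart density and $\Xi_{d-1}(W^{-1})=\Xi_{d-1}(W)$ show that $c''$ is a finite multiple of $c'$.

Now put $A=M^\top YM$ in the second identity and take expectations. If $W$ has eigenvalues $e^{s_l}$, then

$$\mathbb Ee^{-\mathrm{tr}(M^\top YMW)/2}=\prod_{j,l}(1+e^{h_j+s_l})^{-1/2}.$$

Multiplying by $(\det W)^{d/4}$ gives the product of hyperbolic cosines, up to a constant. The radial part of $d^*W$ gives the product of hyperbolic sines. This proves (15). ∎

Lemma C.3 with $a=0$ and $m=0$ gives the local estimate

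$$\Xi_d(e^S)\le e^{-dr^2/48}+Cdr^2(r+d^{-1/2})\qquad(r\le c).\tag{16}$$

**Lemma C.5 (Rank one).** *For $0\le s\le1$ and real $\gamma$, let $P(\gamma,s)$ be the mean of $(e^s\cos^2\theta+e^{-s}\sin^2\theta)^{-1/2+i\gamma}$ over uniform $\theta$. Then $|P(\gamma,s)|^2\le(1+c\gamma^2s^2)^{-1/2}$.*

*Proof.* Let $s>0$. This mean is a conical Legendre function, and the Mehler–Dirichlet formula reads

$$P(\gamma,s)=\int_{-s}^s\frac{e^{i\gamma u}\,du}{\pi\sqrt{2\cosh s-2\cosh u}}.$$

The weight has mass $P(0,s)\le1$, increases with $|u|$, and lies between $c/s$ and $(s^2-u^2)^{-1/2}$. Splitting off the uniform part gives $|P|\le1-c\min(\gamma^2s^2,1)$.

If $|\gamma|s\ge1$, remove the end intervals of length $1/|\gamma|$ and integrate the rest by parts. This gives $|P|\le C|\gamma s|^{-1/2}$. Use the second bound when $|\gamma s|$ exceeds a large constant, and the first otherwise. ∎

**Proof of Theorem 5.3.** We may assume that $T=\min(\tau,d^{1/4})$ is at least one. We show $|\varphi_\lambda|\le CT^{-c}$.

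If $r\ge\sqrt{T/d}$, shrink $S$ to norm $\sqrt{T/d}$. Lemma C.4 and (16) give $|\varphi_\lambda|\le e^{-T/48}+CT^{3/2}d^{-1/2}$, which suffices.

Otherwise, (6) gives $\|\lambda\|r/d\ge T/2$. Let $J$ be the set of odd $j\le d/2$, and put $\gamma_j=\lambda_j-\lambda_{j+1}$. Under a random permutation of $\lambda$, we have $\mathbb E\gamma_j^2=2\|\lambda\|^2/(d-1)$. Since $\varphi_\lambda$ is symmetric in $\lambda$, we may reorder so that $\sum_{j\in J}\gamma_j^2\ge c\|\lambda\|^2$.

Let $B_j$ be the leading $2\times2$ block of $Y_j$, with eigenvalue ratio $e^{2s_j}$. By interlacing, $0\le s_j\le2r\le1$. The integrand of (3) has the form

$$R\prod_{j\in J}\big(\pi_j/\sqrt{\det B_j}\big)^{-1/2+i\gamma_j}.$$

Rotate columns $j,j+1$ of $O$ independently for each $j\in J$. This preserves Haar measure, fixes $R$, and conjugates each $B_j$ by its own rotation. Each factor in the product has mean $P(\gamma_j,s_j)$. By (13), its mean squared modulus is one, so $\mathbb E|R|^2=1$. Cauchy–Schwarz and Lemma C.5 now give

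$$|\varphi_\lambda|^2\le\mathbb E\Big(1+c\sum_{j\in J}\gamma_j^2s_j^2\Big)^{-1/2}\le\max_{j\in J}\,\mathbb E\big(1+c\|\lambda\|^2s_j^2\big)^{-1/2}.\tag{17}$$

The last step is Jensen's inequality with weights proportional to $\gamma_j^2$.

It remains to show that $s_j$ is rarely small. We have $s_j\ge c|\zeta|$, where $\zeta=(e^{S_j})_{12}$. Condition on $\mathcal F_{j-1}$. Then $\zeta$ has the law of $v^\top Av'$ for a fixed $A$, and $\|\zeta\|_2\ge cr_j/n_j$ by (11). Obtain $v,v'$ by orthonormalizing Gaussian vectors $g,g'$. The quartic polynomial

$$g^\top A\big(\|g\|^2g'-\langle g,g'\rangle g\big)$$

equals $\zeta Z$, where $Z>0$ is independent of $\zeta$. Since $\Pr(Z\le2\|Z\|_2)\ge3/4$, the Carbery–Wright inequality gives $\Pr(|\zeta|\le\delta\|\zeta\|_2)\le C\delta^{1/4}$.

By Lemma C.1 and Chebyshev's inequality, $r_j\ge\bar r_j/2$ except with probability $CT/d$. Thus $s_j\ge c\delta r/d$ except with probability $C\delta^{1/4}+CT/d$. Taking $\delta=T^{-1/2}$ in (17) yields

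$$|\varphi_\lambda|^2\le C/(\delta T)+C\delta^{1/4}+CT/d\le CT^{-1/8}.\qquad∎$$

**Lemma C.6 (The gate).** *Let $\sigma\le1$, and let $B=\int\sqrt{p_Xp_Y}$ for the family (8). Then $B\le C\sqrt{\sigma/\min(r,1)}$. If $r\le1$, then also $1-B\le Cr^2/\sigma^2$.*

*Proof.* Let $h_j$ be the eigenvalues of $S$. Integrating out $s$ gives the factor $\exp(-(u^\top(Y-I)u)^2/(8\sigma^2))$. The geometric mean of the two densities of $u$ is $\prod_j\cosh(h_j/2)^{-1/2}$ times the density of $\mathcal N(0,2(I+Y)^{-1})$. Hence, with standard Gaussians $g_j$,

$$B=\prod_j\cosh(h_j/2)^{-1/2}\;\mathbb Ee^{-Q^2/(2\sigma^2)},\qquad Q=\sum_j\tanh(h_j/2)\,g_j^2.$$

We have $\|Q\|_2\ge c\min(r,1)$. Integrating the Carbery–Wright bound for $Q$ gives the first claim. If $r\le1$, then $\sum_jh_j=0$ implies $\mathbb EQ^2\le Cr^2$, and the product is at least $1-r^2/16$. This gives the second. ∎

**Proof of Theorem 5.1.** For $d<d_0$, the first claim holds with $f=0$ and a large $C$. Otherwise, run Algorithm 1 and condition on $\lambda$.

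Both families have at most $d^2$ coordinates, so $L\le4\log_2d$. With $\ell=80$, this gives $\Gamma\le d^{1/26}=T^2$. The vectors $\Psi_1$ and $\Psi_2$ are independent and have polynomial expected cost and support size. The feature therefore takes time $d^C$.

Put $\kappa_l=\mathbb E\langle\Psi_l(X),\Psi_l(Y)\rangle$, so that $|\kappa_1|\le1$ and $0\le\kappa_2\le1$. The covariance of the feature is $\mathrm{Re}(\kappa_1\kappa_2)$. We show $|\kappa_1\kappa_2-\varphi_\lambda|\le Cd^{-c}$.

First suppose $\tau\le T^4$, so that $r\le7\tau/\sqrt d\le c$. By Jensen's inequality,

$$\mathbb E[t_j\mid\mathcal F_{j-1}]\le\log(\mathrm{tr}\,e^{S_j}/n_j)\le r_j^2/n_j.$$

For the partial flags, it follows that

$$\eta=1-\mathbb Ee^{-\sum_{j\le2m}n_jt_j/4}\le\sum_{j\le2m}\frac{n_j}4\,\mathbb Et_j\le2mr^2\le\frac{C\tau^2}{\sqrt d}.$$

Since $d^{1/4}=T^{13}$, Lemma 4.1 and Theorem 5.2 give

$$|\kappa_1-\varphi_\lambda|\le CT^{2+8-26}+T^{-1}+CT^{12-13}\le C/T\qquad(\tau\le T^4).\tag{18}$$

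Note that $r/\sigma=\tau/T^3$ and that $\sigma\le1/T$ by (6). There are three cases.

- If $\tau\le T$, Lemmas C.6 and 4.1 give $1-\kappa_2\le C\Gamma T^{-4}+\delta\le C/T$. Now use (18).
- If $T<\tau\le T^4$, then $|\varphi_\lambda|\le Cd^{-c}$ by Theorem 5.3. The same bound holds for $|\kappa_1|$ by (18).
- If $\tau>T^4$, then again $|\varphi_\lambda|\le Cd^{-c}$. Lemma C.6 and the last part of Lemma 4.1 give $\kappa_2\le CT^{-1/2}$.

Averaging over $\lambda$ proves the first claim. For the second, use this feature if $Cd^{-c}\le\varepsilon$. Otherwise $d\le(C/\varepsilon)^{1/c}$, and we use Theorem 4.3. ∎

**Proof of Theorem 5.4.** Take a parameter from Theorem A.3. Write it as $\xi_0+i\lambda+\beta$, where $\xi_0$ is the concatenation of the $\varrho_{d_j}$, and $\lambda,\beta$ are constant on blocks. Let $\mathcal C$ be the convex hull of the permutations of $\varrho_d$. We claim that $\xi_0+u\beta\in\mathcal C$ for real $|u|\le d/2$.

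Choose one block from each pair, and let $p\le d/2$ be their total size. Then

$$\varrho_d=\big(\varrho_p+\tfrac{d-p}2\mathbf 1,\ \varrho_{d-2p},\ \varrho_p-\tfrac{d-p}2\mathbf 1\big).$$

A concatenation of blocks $\varrho_{d_j}$ of total size $q$ is the average of two permutations of $\varrho_q$. To see this, assign consecutive segments of $\varrho_q$ to the blocks in one order, and then in the reverse order. Apply this to each of the three groups above. It shows that $\mathcal C$ contains $\xi_0$ with the chosen blocks shifted by $(d-p)/2\ge d/4$ and their partners shifted oppositely. This holds for every choice of blocks, so convexity gives the claim.

By Theorem A.1, the entire function $F(u)=\psi_{\xi_0+i\lambda+u\beta}(g)$ is bounded by one on $|u|\le d/2$. The Schwarz lemma gives $|F(1)-F(0)|\le4/d$.

Let $P$ be the parabolic with block sizes $d_j$. Then $\rho_P-\rho=-\xi_0$, which is obtained from $\xi_0$ by reversing each block. So $F(0)$ is the kernel $\varphi_{P,\lambda}$. Hence $k$ is uniformly within $4/d$ of the real part of a mixture of kernels (2), and the proof of Theorem 4.3 applies. ∎

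## Appendix D: Concentration of the Kernel Estimation

Let $f_1,\dots,f_D$ be independent $\varepsilon$-features with $\varepsilon\le1$, and put $\phi=D^{-1/2}(f_1,\dots,f_D)$. Each product $f_l(x)f_l(y)$ has sub-exponential norm at most $C$. Bernstein's inequality gives

$$\Pr\big(|\langle\phi(x),\phi(y)\rangle-k(x,y)|>2\varepsilon\big)\le2e^{-cD\varepsilon^2}\qquad\text{for all }x,y.$$

A union bound gives the sample size stated in Section 3. Plane waves obey no such bound.

**Proof of Theorem 5.5.** Bounding the cosines by one and using subadditivity of the square root,

$$\mathbb E\sqrt{\hat k(X,X)}\le\sqrt{2D}\;\mathbb E_\lambda\int_Ke^{\rho\langle\omega,X\rangle}\sqrt{q_\lambda(\omega)}\,d\omega.$$

Average over the orthogonal conjugates of $X$. For each $\omega$, the exponential averages to $\Xi_d(X)$. Also $\int\sqrt{q_\lambda}\le1$. By Markov's inequality, some conjugate therefore satisfies

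$$\Pr\big(\hat k(X,X)\ge\tfrac12\big)\le2\sqrt D\,\Xi_d(X).$$

For $d\ge d_0$, (16) gives $\Xi_d\le1/e$ at distance $10/\sqrt d$ from $I$. Lemma C.4 and $\Xi_d\le1$ then give $\Xi_d(X)\le\exp(1-\sqrt d\,r(I,X)/10)$ for every $X$ of determinant one. Since $2e<6$, the theorem follows. ∎
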